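# Multi-Attribute Product Line Design under the Normal Mixed Logit Model: the Threshold $\sqrt{2/\pi}$ for Welfare and for the Profit of Long Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multinomial logit model, prices and bounded product attributes can be optimized with one convex conic program. That model gives all customers the same part-worths. We study the problem when part-worths are jointly normal, with arbitrary mean and covariance. Price sensitivity is common, and the products share a box of feasible designs and an affine cost. We show that computation costs exactly a factor $\sqrt{2/\pi}\approx0.798$ in the attribute ranges. If the midpoint design has nonnegative mean net value, a randomized polynomial-time algorithm comes within a factor $1-\varepsilon$ of the best line whose ranges are shrunk by $\sqrt{2/\pi}$. This holds for welfare with any number $J\ge2$ of products, and for profit once $J$ exceeds a very large constant that depends only on $\varepsilon$. If the intercept is also nonrandom, the algorithm attains $\sqrt{2/\pi}-\varepsilon$ times the true optimum. In both statements, any larger constant is NP-hard to achieve. The algorithm for long lines rounds a log-determinant conic program with a random code.

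## 1 Introduction

Suppose that a seller chooses a price and several other attributes for each of its products. Kleywegt and Shao (2021) showed that this is a convex conic problem under the multinomial logit (MNL) model, the Markov chain model, and some nested logit models. They contrast this with product line design, where the available formulations are intractable.

In their MNL model, all customers exchange attributes for money at the same rates. Differences in these rates are a main reason to offer a line of products:

- A car maker offers a few trim levels, because buyers disagree about range, power and comfort.
- A software vendor packages many features into a few plans, and firms that need one feature tend to need related ones.
- A mobile carrier sells tariffs to users who weigh data, roaming and contract length differently.

The standard model of such differences is mixed logit with normal part-worths. We ask how much of the tractability of the MNL model survives there, when the number of attributes and the number $J$ of products are both part of the input. Let
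$$\alpha:=\sqrt{2/\pi}.$$
We assume a common price sensitivity, a common box of designs, an affine cost, and no resource constraints. The objective is either welfare, with any $J\ge2$, or profit, with $J\ge J_0(\varepsilon)$. We prove the following.

1. If the midpoint design has nonnegative mean net value, a randomized polynomial-time algorithm obtains $1-\varepsilon$ times the optimum over the box shrunk by $\alpha$. Without this condition the same benchmark is met up to an additive error (Theorem 3.7).
2. If in addition the intercept is nonrandom, the algorithm obtains $\alpha-\varepsilon$ times the optimum over the full box (Theorem 3.7).
3. Neither statement holds with a constant above $\alpha$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 3.8).

The profit benchmark may price every product differently, so it contains a multidimensional screening problem. We show that for long lines, screening matters only along a bounded number of taste directions. In the remaining directions the line acts as a code of rate $\ln J$, whose value is nearly the same to all customers. A conic program bounds that value, and Gaussian rounding recovers it at the cost of the factor $\alpha$.

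Our $J_0(\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$, so the profit result identifies a limit of efficient computation and is not a practical method. We do not determine the best ratio for the profit of short lines.

Section 2 reviews earlier work. Section 3 gives the formulations and results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Literature

*Product Line Design:* The buyers' and the seller's versions of the problem go back to Green and Krieger (1985). Later work develops heuristics (Kohli and Sukumar 1990), computational comparisons (Belloni et al. 2008), numerical methods for heterogeneous markets (Michalek et al. 2011), and integer programs (Bertsimas and Mišić 2019). Akçakuş and Mišić (2021) prove NP-hardness for a single product under a finite logit mixture. Pham and Mai (2026) price given products under such mixtures. The hypercube segmentation problem (Kleinberg et al. 2004; Alon and Sudakov 1999) is a welfare problem for an explicit list of customers with binary tastes. We know of no earlier tight approximation bound for normal part-worths with many attributes and many products.

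*Screening with Limited Menus:* Rochet and Choné (1998) analyze unrestricted multidimensional menus. Hart and Nisan (2019) and Babaioff et al. (2016) study how large a menu must be, and Bergemann et al. (2021) relate finite menus to quantization. Armstrong (1999) extracts surplus through concentration. Cai and Huang (2013) separate a few large independent items from a concentrated remainder, and Lemma 3.3 is a counterpart for correlated tastes. We protect margins against small utility errors with the known discounting argument (Balcan et al. 2008, who credit Nisan; Madarász and Prat 2017).

*Semidefinite Rounding and Coding:* For two products, zero means, no intercept and no logit noise, our problem is to maximize a positive semidefinite quadratic form over a cube. In that case the ratio $\alpha$ is due to Nesterov (1998), and its optimality to Briët et al. (2017). Our hardness proof is a short reduction from their theorem, so the main contribution here is the algorithm. Khot and Naor (2009) use Gaussian moments of partitions in a related clustering problem.

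We borrow three further techniques. Mean-preserving threshold rounding appears in Raghavendra and Tan (2012). Lemma 3.6 combines the minimum-norm device of Hopkins and Steurer (2017) with branching in the spirit of Barak et al. (2011). The rate bound and the random code come from Shannon's rate-distortion theory (Cover and Thomas 2006), whose link with logit choice is known from Matějka and McKay (2015).

## 3 Optimization of Product Lines

The seller offers at most $J\ge2$ products. Each has $K$ attributes with bounded ranges. After rescaling, product $j$ has a design $y_j\in[-1,1]^K$. Unit cost is a common affine function of the design, and prices are unrestricted. We therefore use the margin $m_j$ as the decision variable in place of the price.

A customer's willingness to pay for design $y$, net of its cost, is $v_0+v\cdot y$, where
$$v_k=\mu_k+a_k\cdot g,\qquad k=0,1,\dots,K,$$
and $g$ is standard normal in $\mathbb R^n$. Write $\mu=(\mu_1,\dots,\mu_K)$, and let $A$ have rows $a_1,\dots,a_K$. By appending zeros we may take $n$ as large as needed. The Euclidean norm is $|\cdot|$.

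The customer chooses the alternative of highest utility. Product $j$ has utility $v_0+v\cdot y_j-m_j+s\xi_j$, and not buying has utility $s\xi_0$. The $\xi_j$ are independent standard Gumbel variables, shifted to mean zero and independent of $g$. The *logit scale* $s\ge0$ is the reciprocal of the price sensitivity, and $s=0$ gives the first-choice model. Ties favor buying, then higher margins, then lower indices. Let $P_j(y,m)$ be the choice probabilities, and let
$$M:=v_0+\max_j\,(v\cdot y_j+s\xi_j)-s\xi_0 .$$

For $0<\rho\le1$, the static profit problem and the welfare problem are
$$\mathsf{SP}(\rho):=\sup\Big\{\sum_j m_jP_j(y,m)\ :\ y_j\in[-\rho,\rho]^K,\ m_j\in\mathbb R\Big\},$$
$$\mathsf{WP}(\rho):=\max\big\{\mathbb E M^+\ :\ y_j\in[-\rho,\rho]^K\big\}.$$
The welfare $\mathbb EM^+$ is the buyers' surplus when products are sold at cost. It is also the profit under personalized prices. The seller's actual problem has $\rho=1$, and smaller $\rho$ serve as benchmarks. Some statements use the following conditions.

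**Condition (i):** $\mu_0\ge0$. On average, the midpoint design is worth at least its cost.

**Condition (ii):** $a_0=0$. The intercept is nonrandom.

Running times are polynomial in $J$ and the size of the data. As is customary for semidefinite rounding, we allow real arithmetic and exact sampling, and treat explicit convex programs as exactly solvable in polynomial time.

### 3.1 A Conic Relaxation

Define
$$r(C):=-\tfrac12\ln\det(I-C),\qquad \mathcal C:=\{C:\ 0\preceq C\prec I,\ r(C)\le\ln J\}.$$
In the next lemma, $C$ is the covariance of the part of $g$ that a customer's choice reveals.

**Lemma 3.1.** *Let $c_1,\dots,c_K\in\mathbb R^n$ and $s'\ge0$. Consider between $1$ and $J$ designs $y_j\in[-\rho,\rho]^K$. There are $x$ in their convex hull and $C\in\mathcal C$ such that*
$$\mathbb E\max_j\Big\{\sum_k(\mu_k+c_k\cdot g)y_{jk}+s'\xi_j\Big\}\le\mu\cdot x+\sum_k\sqrt{(\rho^2-x_k^2)\,c_k^\top Cc_k}+s'\big(\ln J-r(C)\big).$$

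The right side is jointly concave in $(x,C)$, since the geometric mean is concave and increasing. It can be written with second-order, semidefinite and exponential cones.

We measure errors against the computable scale
$$\Lambda:=\mu_0^++|a_0|+\|\mu\|_1+s\ln J+V,\qquad V:=\max\Big\{\sum_{k=1}^K\sqrt{a_k^\top Ca_k}\ :\ 0\preceq C\preceq I,\ \operatorname{tr}C\le2\ln J\Big\}.$$
Every $C\in\mathcal C$ is feasible for $V$, because $\operatorname{tr}C\le2r(C)$. Rank-one projections are feasible too. Hence
$$\sigma(A):=\max_{y\in[-1,1]^K}|A^\top y|=\max_{|u|\le1}\|Au\|_1\le V.$$

**Lemma 3.2.**

1. *At any logit scale $s'\le s$, every line in $[-1,1]^K$ has profit at most $\mathbb EM^+\le2\Lambda$, and $\mathbb E(M^+)^2\le12\Lambda^2$.*
2. *Under Condition (i), $\mathsf{SP}(\rho)\ge\rho\Lambda/33$.*

If $\Lambda=0$, both optimal values are zero. In Sections 3.2 and 3.3 we rescale money so that $\Lambda=1$.

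### 3.2 SP and WP for Long Lines

Fix a sufficiently small $\eta>0$. Put $\delta:=\eta^4$ and $D:=\lceil e^{4/\delta^2}\rceil$, and assume $2\ln J\ge D$. Constants in $O(\cdot)$ are absolute. A term $o(1)$ tends to zero as $J\to\infty$ with $\eta$ fixed, uniformly over instances. Note that $s\le1/\ln J$.

**Lemma 3.3.** *One can compute weights $p_k>0$ with $\sum_kp_k\le1$, and a subspace $\mathcal H$ of dimension $d\in[1,D]$, with the following property. Write $a_k=b_k+c_k$ with $b_k\in\mathcal H$ and $c_k\perp\mathcal H$, and put $\tau:=\delta/\sqrt d$. Then*
$$\sum_k\frac{\mu_k^2}{p_k}\le2,\qquad\sum_k\frac{|b_k|^2}{p_k}\le4,\qquad\Big|\sum_kx_kc_k\Big|^2\le\tau^2\sum_kp_kx_k^2\quad\forall x\in\mathbb R^K.\tag{1}$$

Call $w(y):=\sum_ky_kb_k$ the *position* of design $y$, and put $z(y):=\sum_ky_kc_k$. By (1), $|z(y)|\le\tau$ on the cube. All positions lie in the ellipsoid
$$\mathcal E:=\Big\{w(x):\sum_kp_kx_k^2\le1\Big\}.$$
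By the usual volume argument, there is a set $\mathcal W$ of at most $(3/\eta^2)^d$ points such that the sets $w+\eta^2\mathcal E$, $w\in\mathcal W$, cover $\mathcal E$.

For a nonempty family $S$ of designs, define its *residual value* at logit scale $s'$ by
$$\omega_{s'}(S):=\mathbb E\max_{j\in S}\{\mu\cdot y_j+z(y_j)\cdot g+s'\xi_j\}.$$
For each $w\in\mathcal W$, consider the convex conic program
$$\begin{aligned}\Omega(w):=\max_{x,\,C}\quad&\mu\cdot x+\sum_k\sqrt{(\alpha^2-x_k^2)\,c_k^\top Cc_k}+s\big(\ln J-r(C)\big)\\ \text{s.t.}\quad&x\in[-\alpha,\alpha]^K,\qquad w(x)\in w+\eta^2\mathcal E,\qquad C\in\mathcal C.\end{aligned}\tag{$\mathsf{CP}_w$}$$
This program relaxes the shrunken box. Its value can be realized in the full box, at almost the same position.

**Lemma 3.4.** *Let $(x,C)$ be optimal for $\mathsf{CP}_w$, and let $J$ be sufficiently large in terms of $\eta$. One can sample a family $S_w$ of at most $J/|\mathcal W|$ designs in $[-1,1]^K$, each satisfying $|w(y)-w(x)|\le\eta^2/\sqrt d$. With probability at least $1/2$, the family is nonempty and*
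$$\omega_s(S_w)\ge\Omega(w)-O(\eta)-o(1).$$

The algorithm for long lines is as follows.

1. Compute $p$, $\mathcal H$ and $\mathcal W$, and solve every feasible $\mathsf{CP}_w$.
2. Sample each $S_w$ repeatedly, and keep the sample with the largest simulated residual value.
3. For welfare, offer all the families $S_w$.
4. For profit, either withhold each family or give it one margin from $\eta^2\mathbb Z\cap[-3,\,3+1/\eta]$. Simulate every such assignment and return the best.

The number of assignments depends only on $\eta$.

**Lemma 3.5.** *Let $J$ be sufficiently large in terms of $\eta$. With probability at least $2/3$, the output has profit (respectively, welfare) at least that of every line in $[-\alpha,\alpha]^K$, evaluated at any logit scale $s'\le s$, minus $O(\eta)+o(1)$.*

### 3.3 WP for Short Lines

A random code is not effective for bounded $J$. In that case we guess how customers are segmented in a space of dimension $J+1$, and then search for an embedding of that space into $\mathbb R^n$.

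**Lemma 3.6.** *For $J\ge2$ and $\varepsilon>0$, one can find a line in $[-1,1]^K$ with welfare at least $\mathsf{WP}(\alpha)-\varepsilon$, with probability at least $2/3$. The running time is a function of $(J,\varepsilon)$ times a polynomial in the size of the data.*

### 3.4 The Approximation Threshold

We now collect the results, without the normalization $\Lambda=1$.

**Theorem 3.7.** *For every $\varepsilon>0$ there are an integer $J_0(\varepsilon)$ and a randomized polynomial-time algorithm with the following property. Let $\mathsf{OPT}$ denote $\mathsf{WP}$ with any $J\ge2$, or $\mathsf{SP}$ with any $J\ge J_0(\varepsilon)$. With probability at least $2/3$, the algorithm returns at most $J$ products in $[-1,1]^K$ whose objective value is at least:*

1. *$\mathsf{OPT}(\alpha)-\varepsilon\Lambda$, for every instance;*
2. *$(1-\varepsilon)\,\mathsf{OPT}(\alpha)$, under Condition (i);*
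3. *$(\alpha-\varepsilon)\,\mathsf{OPT}(1)$, under Conditions (i) and (ii).*

**Theorem 3.8.** *Let $\varepsilon>0$, and let $\mathsf{OPT}$ be $\mathsf{SP}$ or $\mathsf{WP}$. Fix $J=2$, or any $J$ that is sufficiently large in terms of $\varepsilon$. It is NP-hard to find a line with value at least $(\alpha+\varepsilon)\mathsf{OPT}(1)$. This holds with $\mu=0$, $\mu_0=0$ and $a_0=0$, both for $s=0$ and for $s=1$.*

In these instances with $s=0$, we have $\mathsf{OPT}(\rho)=\rho\,\mathsf{OPT}(1)$ and $\Lambda\le33\,\mathsf{OPT}(1)$. Hence $\alpha$ cannot be increased in any part of Theorem 3.7, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Remark 3.1.** The optimal profit is nondecreasing in $J$. Parts 2 and 3 therefore hold for profit with every $J$ if the algorithm may offer $\max\{J,J_0(\varepsilon)\}$ products.

## 4 Remarks

*A constant ratio requires a condition such as (i):*

**Example 4.1.** Take $J=2$, $s=0$, $\mu=0$, $a_0=0$ and $\mu_0=-T$. Write $\sigma=\sigma(A)$, and let $N$ be standard normal. Offering a design that attains $\sigma$, at margin $\sigma$, earns $\sigma\,\mathbb P(N\ge1+T/\sigma)$. A line whose designs all satisfy $|A^\top y|\le0.9\sigma$ has welfare at most $2\,\mathbb E(0.9\sigma N-T)^+$. The ratio of the second quantity to the first tends to zero as $T/\sigma\to\infty$.

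Let $T$ be a large multiple of $\sum_k|a_k|\ge\sigma$. Any constant-ratio algorithm, for either objective, would then approximate $\sigma(A)$ within $0.9>\alpha$. This is NP-hard (see Section A.8).

*The value of variety:*

**Example 4.2.** Let the net part-worths be independent standard normal variables, with $v_0=0$ and $s=0$. Then $\Lambda=\sqrt{K\min\{K,2\ln J\}}$. By Lemma 3.2, this is the optimal profit up to absolute constants. A fixed fraction of the profit from unlimited variety thus requires a number of products exponential in $K$.

## 5 Conclusion

With normal part-worths, the exact tractability of multi-attribute optimization is replaced by a sharp limit. Under Condition (i), an efficient seller can match an optimal seller whose attribute ranges are narrower by the factor $\sqrt{2/\pi}$. Matching any larger factor is NP-hard. We proved this for welfare with any number of products, and for profit with long lines.

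The best ratio for the profit of short lines remains open. Rounding adds dispersion to valuations, which does not harm welfare but can reduce the profit from posted prices. For long lines this extra dispersion is negligible. Resource constraints, product-specific design ranges and random price sensitivities are also not covered here.

## Appendix A: Proofs

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use four tools.

**Concentration** (Boucheron et al. 2013). For a function $f$ of a standard normal vector, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If $f$ is $\lambda$-Lipschitz, then $\mathbb P(f>\operatorname{med}f+t)\le1-\Phi(t/\lambda)$ for $t\ge0$. For $G$ such functions, $\mathbb E\max_i|f_i-\mathbb Ef_i|\le\lambda\sqrt{2\ln 2G}$.

**Inclusive values.** For functions $\ell_j$ of $g$,
$$\max_j(\ell_j+s'\xi_j)=\Gamma+s'\xi,\qquad\Gamma:=s'\ln\sum_je^{\ell_j/s'},\tag{2}$$
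where $\xi$ is a centered Gumbel variable independent of $g$. For $s'=0$, read $\Gamma=\max_j\ell_j$. If all $\ell_j$ are $\lambda$-Lipschitz, then so is $\Gamma$.

**Threshold rounding.** Let $|x|\le\alpha$ and $2\Phi(\theta)-1=x$. For standard normal $N$,
$$\mathbb E\operatorname{sign}(N+\theta)=x,\qquad\mathbb E[N\operatorname{sign}(N+\theta)]=2\varphi(\theta)\ge\sqrt{\alpha^2-x^2}.\tag{3}$$
Indeed, $(2\Phi-1)^2+4\varphi^2$ is even and equals $\alpha^2$ at zero. Its derivative $4\varphi\,(2\Phi-1-2\theta\varphi)$ is nonnegative for $\theta\ge0$. For $b>0$, multiplying $a+bN$ by this sign with $x=\alpha a/\sqrt{a^2+b^2}$ gives
$$\mathbb E|a+bN|\ge\alpha\sqrt{a^2+b^2}.\tag{4}$$
This also holds for $b=0$.

**Discounting.** Let alternatives $\gamma$ carry numbers $u_\gamma$ and $m_\gamma$. Suppose that $\gamma$ maximizes $u$ within $2e$, and $\gamma'$ maximizes $u+\eta m$ within $2e'$. Adding the two comparisons between $\gamma$ and $\gamma'$ gives
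$$m_{\gamma'}\ge m_\gamma-2(e+e')/\eta.\tag{5}$$

### A.1 Proof of Lemma 3.1

Put $\ell_j=\sum_k(\mu_k+c_k\cdot g)y_{jk}$. Given $g$, draw an index $Y$ with probabilities proportional to $e^{\ell_j/s'}$. If $s'=0$, take the first maximizer. With $H$ denoting entropy, (2) shows that the left side of the lemma equals $\mathbb E\ell_Y+s'H(Y\mid g)$.

Let $\hat g=\mathbb E[g\mid Y]$, $C=\mathbb E\hat g\hat g^\top$ and $x=\mathbb Ey_Y$. Since $\mathbb E\hat g=0$ and $\operatorname{Var}y_{Yk}\le\rho^2-x_k^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\ell_Y=\mu\cdot x+\sum_k\mathbb E\big[(c_k\cdot\hat g)(y_{Yk}-x_k)\big]\le\mu\cdot x+\sum_k\sqrt{(\rho^2-x_k^2)\,c_k^\top Cc_k}.$$

The vector $g-\hat g$ has covariance $I-C$, and the normal law maximizes differential entropy $\mathsf h$ for a given covariance. Hence
$$H(Y)-H(Y\mid g)=\mathsf h(g)-\mathsf h(g\mid Y)\ge\mathsf h(g)-\mathsf h(g-\hat g)\ge r(C).$$
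Thus $0\le H(Y\mid g)\le\ln J-r(C)$. This proves the inequality and shows that $C\in\mathcal C$. ∎

### A.2 Proof of Lemma 3.2

*Part 1.* A customer who buys product $j$ has $m_j\le M$, so profit is at most $\mathbb EM^+$. By (2), $M=v_0+\Gamma+s'\zeta$, where $\zeta$ is standard logistic and independent of $g$. Here
$$\Gamma\le\|\mu\|_1+s\ln J+N,\qquad N:=\max_jA^\top y_j\cdot g.$$
Lemma 3.1 gives $\mathbb EN\le V$. Also $N^-\le(A^\top y_1\cdot g)^-$, so $\mathbb EN^+\le2V$. Since $\mathbb E\zeta^+=\ln2\le\ln J$, we get $\mathbb EM^+\le2\Lambda$. Finally,
$$\operatorname{Var}M^+\le\operatorname{Var}M\le(|a_0|+V)^2+\pi^2s^2/3\le8\Lambda^2 .$$

*Part 2.* Shrinking the box is equivalent to replacing $(\mu,A)$ by $(\rho\mu,\rho A)$, which leaves a scale of at least $\rho\Lambda$. So let $\rho=1$ and write $\mathsf{SP}=\mathsf{SP}(1)$. We exhibit three lines.

First, offer $J$ copies of $\operatorname{sign}\mu$ at margin $\mu_0+\|\mu\|_1+s\ln J$. By symmetry, at least half of the customers buy. This margin is therefore at most $2\,\mathsf{SP}$.

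Second, offer the design $0$ at margin $0.67|a_0|$. It sells with probability at least $\frac14\cdot\frac12$. Hence $|a_0|\le12\,\mathsf{SP}$.

Third, let $C=\sum_e\lambda_e\,ee^\top$ be a spectral decomposition of a matrix attaining $V$. Put $t=\lfloor\log_2J\rfloor$ and $L=4\ln2$, so that $\operatorname{tr}C<(t+1)L/2$. Start with each eigenvalue in its own bin, and merge two bins whenever their total is at most $L$. At the end any two bins total more than $L$, so at most $t$ bins remain. For independent random signs $\chi_e$, set
$$u_i=L^{-1/2}\sum_{e\in\text{bin }i}\chi_e\sqrt{\lambda_e}\,e .$$
These vectors are orthogonal and have norm at most $1$.

For each sign vector $Y$, offer $y^Y=\operatorname{sign}(A\sum_iY_iu_i)$, with $\operatorname{sign}0=0$. This line has at most $J$ designs and is closed under negation. Let $N=\max_YA^\top y^Y\cdot g$.

With an independent standard normal vector $g'$, take $Y_i=\operatorname{sign}\big(u_i\cdot g+\sqrt{1-|u_i|^2}\,g_i'\big)$. Then $Y$ is uniform and $\mathbb E[g\mid Y]=\alpha\sum_iY_iu_i$. Hence $\mathbb EN\ge\alpha\,\mathbb E_Y\|A\sum_iY_iu_i\|_1$. Now average over $\chi$, using Szarek's (1976) inequality $\mathbb E|\sum_e\chi_ex_e|\ge|x|/\sqrt2$. For some choice of signs,
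$$\mathbb EN\ge V/\sqrt{\pi L}\ge V/2.96 .$$

Let $\lambda=\max_Y|A^\top y^Y|$. The line is symmetric, so $\operatorname{med}N\ge0.67\lambda$. By concentration,
$$\mathbb EN\le\operatorname{med}N+\lambda/\sqrt{2\pi}\le1.6\operatorname{med}N .$$

Choose a design $y(g)$ attaining $N$, with $y(-g)=-y(g)$. Before the margin is deducted, its utility advantage over not buying is
$$\mu_0+N+\big[a_0\cdot g+\mu\cdot y(g)+s\zeta\big],$$
where $\zeta$ is logistic and independent of $g$. The map $(g,\zeta)\mapsto(-g,-\zeta)$ preserves $N$ and negates the bracket. At the common margin $\operatorname{med}N$, at least a quarter of the customers therefore buy. Thus $V\le19\,\mathsf{SP}$.

Adding the three bounds gives $\Lambda\le33\,\mathsf{SP}$. ∎

### A.3 Proof of Lemma 3.3

For $p>0$, put $B(p)=\sum_ka_ka_k^\top/p_k$. The sum of its $D$ largest eigenvalues is the maximum of $\operatorname{tr}(B(p)C)$ over $0\preceq C\preceq I$ with $\operatorname{tr}C\le D$. This trace is convex in $p$ and linear in $C$. Let $p$ range over the open simplex. The minimax theorem and $D\le2\ln J$ give
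$$\inf_p\max_C\sum_k\frac{a_k^\top Ca_k}{p_k}=\max_C\Big(\sum_k\sqrt{a_k^\top Ca_k}\Big)^2\le V^2\le1 .$$

Compute $p'$ with value at most $2$, and set $p_k=(p_k'+|\mu_k|)/2$. Then $\sum_kp_k\le1$ and $\sum_k\mu_k^2/p_k\le2\|\mu\|_1\le2$.

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $B(p)$ satisfy $\sum_{i\le D}\lambda_i\le4$. Since $\delta^2\sum_{i\le D}1/i>4$, some $d\le D$ has $\lambda_d\le\delta^2/d$. Let $\mathcal H$ be the span of the first $d$ eigenvectors. Then
$$\sum_k|b_k|^2/p_k=\sum_{i\le d}\lambda_i\le4,\qquad\sum_kc_kc_k^\top/p_k\preceq\tau^2I .$$
The last inequality is equivalent to the third bound in (1). ∎

### A.4 Proof of Lemma 3.4

*Step 1: a random design.* Put $C'=(1-\eta)C$ and $\sigma_k^2=c_k^\top C'c_k$. Write $g=h+h'$, where $h\sim\mathcal N(0,C')$ and $h'\sim\mathcal N(0,I-C')$ are independent. Call $k$ *active* if $\sigma_k\ge\eta p_k$. With $2\Phi(\theta_k)-1=x_k$, define
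$$y_k(h)=\begin{cases}\operatorname{sign}(c_k\cdot h/\sigma_k+\theta_k)&\text{if $k$ is active},\\ x_k&\text{otherwise.}\end{cases}$$
Let $Z=\mu\cdot y(h)+z(y(h))\cdot g$.

We have $\sum_k\sqrt{c_k^\top Cc_k}\le V\le1$, because the compression of $C$ to $\mathcal H^\perp$ is feasible for $V$. The inactive $\sigma_k$ sum to at most $\eta$. Hence (3) gives $\mathbb Ey(h)=x$ and
$$\mathbb EZ\ge\mu\cdot x+\sum_k\sqrt{(\alpha^2-x_k^2)\,c_k^\top Cc_k}-2\eta.\tag{6}$$

*Step 2: its position and value are concentrated.* Consider the indices with $\sigma_k>0$, and let $R$ be the correlation matrix of the variables $c_k\cdot h$. By (1) and $C'\preceq I$,
$$R\preceq\Delta:=\operatorname{diag}(\tau^2p_k/\sigma_k^2).$$
By the Schur product theorem, $\Delta-R^{\circ i}=(\Delta-R)\circ R^{\circ(i-1)}\succeq0$ for every entrywise power $i\ge1$. The normalized Hermite polynomials of degree $i$ in the variables $c_k\cdot h/\sigma_k$ have covariance matrix $R^{\circ i}$, and different degrees are uncorrelated. Expanding in these polynomials gives, for all square-integrable $f_k$,
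$$\operatorname{Var}\sum_kf_k(c_k\cdot h)\le\tau^2\sum_k\frac{p_k}{\sigma_k^2}\operatorname{Var}f_k(c_k\cdot h).\tag{7}$$

Only active coordinates of $y$ vary, and they satisfy $p_k/\sigma_k^2\le1/(\eta^2p_k)$. So (7) and (1) yield
$$\mathbb E|w(y)-w(x)|^2\le4\tau^2/\eta^2,\qquad\operatorname{Var}(\mu\cdot y)\le2\tau^2/\eta^2 .$$
Applying (7) to $y_k\,(c_k\cdot h)$, whose variance is at most $\sigma_k^2$, gives $\operatorname{Var}(z(y)\cdot h)\le\tau^2$. By independence, $\mathbb E(z(y)\cdot h')^2\le\tau^2$. Thus $\operatorname{Var}Z=O(\tau^2/\eta^2)$.

*Step 3: the random code.* Let $\iota(g,h)$ be the logarithm of the density of $(g,h)$ relative to the product of its marginals:
$$\iota=r(C')+\tfrac12|g|^2-\tfrac12h'^\top(I-C')^{-1}h'.$$
Its mean is $r(C')$, which is at most $(1-\eta)r(C)$ by convexity. Diagonalizing $C'$ shows that its variance is $\operatorname{tr}C'\le2\ln J$.

Call a pair $(g,h)$ *good* if
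$$|w(y(h))-w(x)|\le\eta^2/\sqrt d,\qquad Z\ge\mathbb EZ-\eta,\qquad\iota\le r(C')+\tfrac\eta2\ln J .$$
Since $\tau^2=\eta^8/d$, Chebyshev's inequality shows that a pair fails to be good with probability $O(\eta^2)+o(1)\le1/20$. For a set of $g$ of probability at least $9/10$, we thus have $\mathbb P(\text{good}\mid g)\ge1/2$. For such $g$, the bound on $\iota$ implies that an *independent* draw of $h$ forms a good pair with probability at least $\frac12e^{-r(C')}J^{-\eta/2}$.

Draw $\lfloor J/|\mathcal W|\rfloor$ independent copies of $h$. Let $S_w$ consist of the designs $y(h)$ that satisfy the first condition of goodness, which does not involve $g$. For $g$ as above, the number of good pairs is binomial with mean at least
$$n_0:=\frac{J^{1-\eta/2}e^{-r(C')}}{4|\mathcal W|}\ge\frac{J^{\eta/2}}{4|\mathcal W|}.$$
It is at least $n_0/2$ with probability at least $1-4/n_0=1-o(1)$.

Let $\Gamma$ be the inclusive value (2) of the functions $\mu\cdot y+z(y)\cdot g$, $y\in S_w$. With probability at least $0.8$ over $g$ and the draws,
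$$\Gamma(g)\ge T:=\mathbb EZ-\eta+s\ln(n_0/2).$$
By Markov's inequality, with probability at least $0.6$ over the draws, this holds for a set of $g$ of probability at least $1/2$. Since $\Gamma$ is $\tau$-Lipschitz, its mean is within $\tau$ of any median. In that case $\omega_s(S_w)=\mathbb E\Gamma\ge T-\tau$.

Finally, $s\ln J\le1$ gives $s\ln(n_0/2)\ge s(\ln J-r(C))-\eta/2-o(1)$. Combining this with (6) proves the lemma. ∎

### A.5 Proof of Lemma 3.5

The simulated quantities have variances bounded in terms of $\eta$. A number of repetitions and samples depending only on $\eta$ therefore ensures, with probability at least $2/3$, that all estimates are accurate within $\eta$ and that
$$\omega_w':=\omega_s(S_w)\ge\Omega(w)-O(\eta)-o(1)$$
for every feasible $\mathsf{CP}_w$. Assume this event. It suffices to exhibit one good assignment of margins.

*Step 1: grouping the benchmark.* Take a line in $[-\alpha,\alpha]^K$ at scale $s'\le s$. Delete the products with margins outside $[0,1/\eta]$. Buyers of the remaining products keep their choices. By Lemma 3.2, the loss is at most $\mathbb E[M\mathbf 1_{M>1/\eta}]\le12\eta$.

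Assign to each remaining product a point $w\in\mathcal W$ with $w(y_j)\in w+\eta^2\mathcal E$, and its margin rounded down to a multiple of $\eta^2$. Products with the same pair $(w_\gamma,m_\gamma)$ form a group $\gamma$. The number of groups is at most $G:=|\mathcal W|(1+\eta^{-3})$, and $\ln 2G=O(d\ln(1/\eta))$.

Let $\omega_\gamma$ be the residual value of group $\gamma$ at scale $s'$. By Lemma 3.1, $s'\le s$ and the convexity of $\mathcal E$, the program $\mathsf{CP}_{w_\gamma}$ is feasible and $\omega_\gamma\le\Omega(w_\gamma)$. Hence
$$\omega'_{w_\gamma}\ge\omega_\gamma-O(\eta)-o(1).\tag{8}$$
All these residual values lie in $[-1,1]$. The upper bound follows from Lemma 3.1, and the lower bound from $\|\mu\|_1\le1$.

*Step 2: each group acts as one product.* Define
$$u_\gamma=v_0+w_\gamma\cdot g+\omega_\gamma-m_\gamma,$$
and put $u_0=m_0=0$ for not buying. Let $e$ be the largest absolute difference, over the groups and the no-purchase option, between $u_\gamma$ and the best actual utility in $\gamma$. Its mean is bounded by four contributions:

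- Positions contribute $\eta^2\,\mathbb E\max_{w\in\mathcal E}w\cdot g\le\eta^2(\sum_k|b_k|^2/p_k)^{1/2}\le2\eta^2$.
- Rounding the margins contributes at most $\eta^2$.
- Fluctuations of the inclusive values contribute at most $\tau\sqrt{2\ln2G}=O(\delta\sqrt{\ln(1/\eta)})$. The dimension $d$ cancels here.
- The Gumbel terms in (2) and the no-purchase option contribute $O(s\ln2G)=o(1)$.

Thus $\mathbb Ee=O(\eta^2)+o(1)$.

*Step 3: margins for the new line.* Withhold $S_w$ if no group has position $w$. Otherwise let $\gamma(w)$ maximize $\omega_\gamma-(1-\eta)m_\gamma$ over the groups at $w$. Offer $S_w$ at the margin
$$m_w'=\omega_w'-\omega_{\gamma(w)}+(1-\eta)m_{\gamma(w)},$$
rounded down to a multiple of $\eta^2$. The algorithm examines this assignment.

Before rounding,
$$v_0+w\cdot g+\omega_w'-m_w'=u_{\gamma(w)}+\eta m_{\gamma(w)}.$$
Let $e'$ be the largest absolute difference between this quantity and the best actual utility in $S_w$, again including the no-purchase option. The bounds of Step 2 apply, with one more term for the position error in Lemma 3.4. The mean of that term is at most $(\eta^2/\sqrt d)\sqrt d$. So $\mathbb Ee'=O(\eta^2)+o(1)$.

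Couple the two markets through the same $g$. The group $\gamma$ chosen in the benchmark maximizes $u$ within $2e$. In the new line, let $\gamma'=\gamma(w)$ if the customer buys from $S_w$, and let $\gamma'=0$ otherwise. By the definition of $\gamma(w)$, the alternative $\gamma'$ maximizes $u+\eta m$ within $2e'$ over *all* groups and the no-purchase option. Then (5) gives
$$\mathbb Em_{\gamma'}\ge\mathbb Em_\gamma-O(\eta)-o(1).$$

By (8), the new line earns at least $(1-\eta)\mathbb Em_{\gamma'}-O(\eta)-o(1)$. The original benchmark earns at most $\mathbb Em_\gamma+\eta^2+12\eta$, and $\mathbb Em_\gamma\le2$. This proves the claim for profit.

*Welfare.* Set all margins to zero, so that there is at most one group per position. The benchmark's welfare is within $\mathbb Ee$ of
$$\mathbb E\max\Big\{0,\ \max_\gamma(v_0+w_\gamma\cdot g+\omega_\gamma)\Big\}.$$
The welfare of the families $S_{w_\gamma}$ is within $O(\eta^2)+o(1)$ of the same expression with $\omega'_{w_\gamma}$ in place of $\omega_\gamma$. Offering the other families cannot lower it. The claim follows from (8). ∎

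### A.6 Proof of Lemma 3.6

In this proof $\delta$ is a new small parameter, and constants in $O(\cdot)$ may depend on $J$. Put $\nu=J+1$, and let $\|\cdot\|$ be the operator norm.

*Step 1: reduction to an embedding.* Let $y^*$ attain $\mathsf{WP}(\alpha)$ with $J$ products. Let $U^*$ be an $n\times\nu$ matrix with orthonormal columns whose range contains $a_0$ and all $A^\top y_j^*$. At zero margins, the customer's choice is a function $Y(\tilde g,\xi)$ of $\tilde g=U^{*\top}g$ and the Gumbel variables. Put
$$q_j=\mathbb P(Y=j),\qquad\beta_j=\mathbb E[\tilde g\,\mathbf 1_{Y=j}],\qquad\kappa=s\,\mathbb E\xi_Y+\mu_0\sum_{j=1}^Jq_j,$$
$$\Psi(U,y)=\sum_{j=1}^J\big[a_0\cdot U\beta_j+y_j\cdot(q_j\mu+AU\beta_j)\big].$$
Then $\mathsf{WP}(\alpha)=\kappa+\Psi(U^*,y^*)$.

Now let $\|U\|\le1$, and let $g'$ be an independent standard normal vector. The vector $\tilde g=U^\top g+(I-U^\top U)^{1/2}g'$ is standard normal, and $\mathbb E[g\mid\tilde g]=U\tilde g$. A customer facing any line $y$ could follow the rule $Y(\tilde g,\xi)$. So the welfare of $y$ is at least $\kappa+\Psi(U,y)$.

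The maximum of $\Psi(U,\cdot)$ over designs in $[-\rho,\rho]^K$ is attained by taking signs, and equals
$$F_\rho(U)=\sum_j\big[a_0\cdot U\beta_j+\rho\,\|q_j\mu+AU\beta_j\|_1\big].$$
It suffices to find $U$ with $\|U\|\le1$ and $F_1(U)\ge F_\alpha(U^*)-O(\delta)$.

The quantities $|a_0|$, $\|\mu\|_1$, $\sigma(A)$, $q_j$ and $|\beta_j|$ are all at most $1$. Hence $\Psi$ is $O(1)$-Lipschitz in $U$. For $\|U\|\le1$ it is also $O(1)$-Lipschitz in $(q,\beta)$, uniformly in $y$. By trying all points of a $\delta$-grid, at a loss of $O(\delta)$, we may assume that $(q,\beta)$ is known. We may likewise assume that we know a number $\theta\in[F_\alpha(U^*)-\delta,\,F_\alpha(U^*)]$.

*Step 2: a convex program.* Identify $U$ with a vector $u\in\mathbb R^{n\nu}$, so that $|u^*|^2=\nu$. We maintain a subspace $\mathcal L$, with orthogonal projection $P$, and a guess $\ell$ satisfying $|Pu^*-\ell|\le\delta$. Initially $\mathcal L=\{0\}$ and $\ell=0$. Consider the normal random matrices $U$ that satisfy
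$$\mathbb EU^\top U\preceq I,\qquad\mathbb E|Pu-\ell|^2\le\delta^2,$$
$$\sum_j\Big[a_0\cdot\mathbb EU\beta_j+\alpha\sum_k\sqrt{\mathbb E(q_j\mu_k+a_k\cdot U\beta_j)^2}\Big]\ge\theta .$$
These are convex constraints on the mean $\bar u$ and the second moment $X\succeq\bar u\bar u^\top$. The constant matrix $U^*$ is feasible. Minimize the Frobenius norm of $X_\perp=(I-P)X(I-P)$ over this set.

*Step 3: if $\|X_\perp\|_F\le\delta^2$, we round.* Every unit linear functional of $u$ now has standard deviation at most $2\delta$. By the gradient bound on variance, each entry of $U^\top U$ has variance at most $16\delta^2$. Together with $\mathbb EU^\top U\preceq I$, this gives $\mathbb E(\|U\|-1)^+\le4\nu\delta$.

By (4), $\mathbb EF_1(U)\ge\theta$. So $\tilde U=U/\max\{1,\|U\|\}$ satisfies $\mathbb EF_1(\tilde U)\ge\theta-O(\delta)$. Since $|F_1(\tilde U)|=O(1)$, the best of $O(1/\delta)$ samples has value at least $\theta-O(\delta)$ with probability at least $0.9$.

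*Step 4: otherwise, we branch.* The optimality condition for the minimum norm, tested against $U^*$, gives
$$u^{*\top}X_\perp u^*\ge\|X_\perp\|_F^2>\delta^4 .$$
Since $\operatorname{tr}X_\perp\le\nu$, at most $2\nu^2/\delta^4$ eigenvalues of $X_\perp$ are as large as $\delta^4/(2\nu)$. The smaller eigenvalues contribute at most $\delta^4/2$ to $u^{*\top}X_\perp u^*$. Hence the projection of $u^*$ on the eigenvectors of the large eigenvalues has squared norm at least $\delta^4/(2\nu)$.

These eigenvectors are orthogonal to $\mathcal L$. Add them to $\mathcal L$, try every $\ell$ in a $\delta$-net of the ball of radius $\sqrt\nu$ in $\mathcal L$, and return to Step 2. Infeasible branches are discarded.

Along the branch of correct guesses, $|Pu^*|^2\le\nu$ grows by at least $\delta^4/(2\nu)$ in each round. That branch reaches Step 3 after at most $2\nu^2/\delta^4$ branchings, and we stop every branch at this depth. The size of the search tree thus depends only on $J$ and $\delta$.

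Finally, simulate the welfare of every line produced, using the variance bound of Lemma 3.2, and return the best. Taking $\delta$ small in terms of $J$ and $\varepsilon$ completes the proof. ∎

### A.7 Proof of Theorem 3.7

Put $\varepsilon'=\varepsilon/42$. Choose $\eta$, and then $J_0$, so that the error in Lemma 3.5 is at most $\varepsilon'$ for $J\ge J_0$. For welfare with $J<J_0$, apply Lemma 3.6 with accuracy $\varepsilon'$. Undoing the normalization gives part 1, with error $\varepsilon'\Lambda$.

Under Condition (i), Lemma 3.2 gives $\Lambda\le42\,\mathsf{SP}(\alpha)\le42\,\mathsf{WP}(\alpha)$. So the error is at most $\varepsilon\,\mathsf{OPT}(\alpha)$, which proves part 2.

Assume Condition (ii) as well, and take any line $(y,m)$ in $[-1,1]^K$. Consider the designs $\alpha y_j$ with margins $\alpha m_j+(1-\alpha)\mu_0$, at logit scale $\alpha s$. Every utility is multiplied by $\alpha$, so the choices are unchanged, and the profit is at least $\alpha$ times the original. Lemma 3.5 with $s'=\alpha s$ gives part 3 for profit.

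The same change turns $M$ into $\alpha M+(1-\alpha)\mu_0\ge\alpha M$. Welfare is convex in the logit scale and, by Jensen's inequality, smallest at scale zero. It is therefore nondecreasing in the scale. Hence $\mathsf{WP}(\alpha)\ge\alpha\,\mathsf{WP}(1)$, which gives part 3 for welfare. ∎

### A.8 Proof of Theorem 3.8

We use Theorem 1.3 of Briët et al. (2017): *for every $\varepsilon>0$, it is NP-hard to approximate $\sigma(A)=\max_{|u|\le1}\|Au\|_1$, for a real matrix $A$, within a factor greater than $\sqrt{2/\pi}+\varepsilon$.*

Let $y^*$ attain $\sigma=\sigma(A)$. Set $\mu=0$, $\mu_0=0$, $a_0=0$ and, for now, $s=0$.

*Two products.* Let $c=\max_{t\ge0}t(1-\Phi(t))$. A line with $\hat\sigma=\max_j|A^\top y_j|$ has profit at most $2c\hat\sigma$ and welfare at most $\alpha\hat\sigma$. The line $\{y^*,-y^*\}$ attains both bounds, with $\hat\sigma=\sigma$. A solution with ratio $\alpha+\varepsilon$ therefore contains a design with $|A^\top y|\ge(\alpha+\varepsilon)\sigma$.

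*Long lines.* Let $N$ be the largest power of two not exceeding $J$. Use the block-diagonal matrix $A'$ with $N$ copies of $A$. A line with $\hat\sigma=\max_j|A'^\top y_j|$ has profit and welfare at most $\hat\sigma\sqrt{2\ln(J+1)}$.

Let $Q$ be a Hadamard matrix of order $N$. The $N$ designs $(Q_{j1}y^*,\dots,Q_{jN}y^*)$ have independent $\mathcal N(0,N\sigma^2)$ net values. For any fixed $t<1$, the common margin $t\sigma\sqrt{2N\ln N}$ gives a purchase probability tending to $1$ as $J\to\infty$. Hence
$$\mathsf{WP}(1)\ge\mathsf{SP}(1)\ge(1-o(1))\,\sigma\sqrt{2N\ln(J+1)} .$$
For large $J$, a solution with ratio $\alpha+\varepsilon$ must therefore have $\hat\sigma\ge(\alpha+\varepsilon/2)\sigma\sqrt N$. Some block $y$ of one of its designs then satisfies $|A^\top y|\ge(\alpha+\varepsilon/2)\sigma$.

In both cases we obtain an approximation of $\sigma(A)$ that is NP-hard to compute.

*Positive logit scale.* Fix $J$ and the designs. Passing between $s=0$ and $s=1$ changes each utility by at most $\max_j|\xi_j|$, whose mean is $O_J(1)$. Welfare thus changes by $O_J(1)$. For any $\eta\in(0,1)$, applying (5) in both directions shows that the best profit over margins changes by $O_J(\eta\sigma+1/\eta)$. Take $\eta$ small, and then multiply $A$ by a large number. These changes become an arbitrarily small fraction of $\sigma$, so the same reductions apply with $s=1$. ∎
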